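\documentclass[oribibl]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\halt}{\mathit{stop}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Approximating time-bounded reachability in recursive Markov chains,
and transient probabilities of one-counter automata,
in time polylogarithmic in the horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A basic question about a probabilistic program or a queue is what it does
within a given amount of time. For a finite Markov chain, repeated squaring
answers it at a cost polylogarithmic in the number of steps. For recursive
Markov chains (RMCs), probabilistic pushdown automata, and quasi-birth-death
processes (QBDs), the available algorithms with guaranteed error take time
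polynomial in the horizon, and so exponential in its encoding.

Stewart, Etessami and Yannakakis showed that, with no time bound, the
termination probabilities of QBDs, or equivalently of probabilistic 1-counter
automata, can be approximated in P-time. For general RMCs their bound is
exponential, and any non-trivial approximation is PosSLP-hard.

We give deterministic P-time approximation algorithms, in the Turing model, for
horizons written in binary. For an \emph{arbitrary} RMC or pushdown automaton
$M$ with rational probabilities and positive integer durations, we approximate
the probability $p$ of reaching a target by time $T$, with error at most
$\epsilon p+\delta$, in time polynomial in $|M|$, $\log T$, $1/\epsilon$ and
$\log(1/\delta)$. Replacing $1/\epsilon$ by $\log(1/\epsilon)$ makes the problem
\#P-hard, and taking $\delta=0$ makes it NP-hard.

For QBDs and 1-counter automata (with rational probabilities, counter changes of
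at most one, and a boundary only at zero) we obtain more. The probability of
being in a given configuration at time $t$ can be computed to within additive
error $\epsilon$ in time polynomial in the size of the model, $\log t$,
$\log(1/\epsilon)$, and the bit lengths of the initial and final counter values.
The same holds for first passage to zero, and in continuous time.
\end{abstract}

\section{Introduction}

Recursive Markov chains (RMCs) and probabilistic pushdown automata (pPDAs) are
two equivalent finite descriptions of probabilistic programs with recursion
\cite{EY09,EKM06}. They include stochastic context-free grammars. They also
include probabilistic 1-counter automata (p1CAs), which are the discrete-time
quasi-birth-death processes (QBDs) of queueing theory \cite{LR99,EWY10}.

The complexity theory of these models is mostly about events with no time limit,
such as eventual termination. Many requirements do have a time limit. We want
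the probability that a procedure returns before a deadline, or that a backlog of
a billion jobs is cleared within a day, or the distribution of a queue's length
at a given moment. Such a horizon is naturally written in binary. For a finite
Markov chain this causes no difficulty, since we can square the transition
matrix repeatedly and round. But in $t$ steps a p1CA can reach on the order of
$t$ configurations, and a pPDA exponentially many in $t$. We show that the cost
of the analysis can nevertheless be made polynomial in $\log t$.

{\bf Previous Work.}
The termination probabilities of an RMC form the least fixed point of a monotone
polynomial system (MPS), and Newton's method converges to it \cite{EY09}.
Stewart, Etessami and Yannakakis \cite{SEY13} bounded the number of iterations
and the precision required. Their bound is exponential in general. For p1CAs it
is polynomial, by structural results from \cite{EWY10}. Together with
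\cite{BKK11}, this gave P-time approximate model checking of p1CAs against fixed
$\omega$-regular properties. Termination probabilities of stochastic
context-free grammars can also be approximated in P-time \cite{ESY12}. For
general RMCs, every non-trivial approximation is hard for PosSLP, the problem of
deciding the sign of an integer given by an arithmetic circuit \cite{EY09}. None
of these results allows a time bound.

For the running time of pPDAs there are tail estimates \cite{BKKV15}, and for
certain counter programs there are exact asymptotics \cite{BCP26}. These do not
determine the probability at a given horizon $T$ to a given accuracy. Dynamic
programming does, in time polynomial in $T$. Even for finite Markov chains, once
transitions carry costs written in binary, the usual algorithms iterate up to
the cost bound (see, e.g., \cite{HH16}). Haase and Kiefer \cite{HK15} proved
that comparing a cost-bounded probability with a threshold is PP-hard and
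PosSLP-hard, and the problem lies in the counting hierarchy \cite{HKL17}.
Deterministic approximation schemes are known for counting knapsack solutions
\cite{GKM11} and for counting short paths in acyclic graphs \cite{MSW16}. They
round a distribution after each addition, and the errors add up along a run.
This is affordable only when runs are polynomially long.

Transient probabilities of QBDs are computed by uniformization, whose cost grows
at least linearly with $t$ \cite{RHC07}, or by numerical inversion of transforms
\cite{LCW94,AOP23}. We know of no worst-case bound for inversion that is
polynomial in $\log t$. The obstacle is visible in a biased random walk. Started
at height $k$, it reaches zero within a window of width about $\sqrt k$ around a
time of order $k$, so the inversion integral can oscillate exponentially often
in the size of the input.

{\bf Our Results.}
All probabilities in the input are rational, and all our algorithms are
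deterministic and work in the standard Turing model.

Our first result covers every RMC and pPDA whose transitions have positive
integer durations, written in binary. Let $p$ be the probability of reaching a
target by time $T$, or the probability of failing to do so. We compute $p$ to
within $\epsilon p+\delta$ in time polynomial in the size of the model,
$\log T$, $1/\epsilon$ and $\log(1/\delta)$ (Theorem~\ref{thm:rmc}). There is no
dependence on the nonlinear depth or on the smallest termination probability,
the two parameters that make the bound of \cite{SEY13} exponential. So a
deadline, even an exponentially distant one, removes the PosSLP barrier to
approximation. The form of the error bound is optimal in both parameters unless
$\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The result also applies to
finite Markov chains with non-negative costs, where it appears to be new when
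the chain has cycles.

The proof has two parts. First, $O(\log(T/\delta))$ truncated Newton iterations
give a small monotone circuit that describes the running time. A gate of this
circuit may be used exponentially often, so its distribution cannot be rounded
in the usual way. Second, we prove that any distribution $\mu$ on $\{0,\dots,R\}$
can be replaced by one with only $\poly(\log R,1/\epsilon,\log(1/\delta))$ atoms
so that the tails of \emph{all} convolution powers are preserved up to this
error (Theorem~\ref{thm:sparse}). The error made at a gate is then paid once,
however often the gate is used.

Our second result gives exponentially small additive error for p1CAs, whose
counter changes by at most one per step and is tested only for zero. We compute
the probability of going from one configuration to another in exactly $t$ steps,
to $N$ binary places, in time polynomial in the size of the automaton, $N$, and
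the bit lengths of $t$ and the two counter values (Theorem~\ref{thm:qbd}). No
assumption of irreducibility, aperiodicity or non-zero drift is needed. We
derive P-time approximation of first-passage distributions, expected queue
lengths, step-bounded regular properties given by deterministic automata, and
transient probabilities of continuous-time QBDs. The proof cuts the inversion
contour into polynomially many arcs and evaluates an oscillatory integral on
each, at a cost polylogarithmic in its frequency.

We make no attempt to optimize the polynomials. We do not treat the state of a
general RMC at an exact time, or high-precision analysis of QBDs with a second
boundary given in binary.

Section 2 fixes notation. Section 3 treats convolution powers and monotone
circuits, Section 4 general RMCs, and Section 5 p1CAs. Some proofs are deferred
to the appendix.

\section{Definitions and Background}

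A {\bf probabilistic pushdown automaton} (pPDA) $M$ has finite sets of control
states and stack symbols, and rules $uX\to v\alpha$, where $\alpha$ is a string
of at most two stack symbols. The rule applies in state $u$ with $X$ on top of
the stack. It replaces $X$ by $\alpha$ and moves to $v$. Each rule has a
positive rational probability, and the probabilities of the rules for each $uX$
sum to $1$. Each rule also has a {\em duration}, which is a positive integer
unless we say otherwise. Numbers are written in binary, and $|M|$ is the size of
the encoding. An RMC is a pPDA whose control states are its vertices and whose
stack symbols are its boxes, so we state our results for pPDAs.

We are given an initial configuration $u_0X_0$ and a set of {\em target} control
states. Let $\tau$ be the total duration of the rules used before a target is
first visited, with $\tau=\infty$ if none ever is. We assume that the stack is
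never emptied. This can be arranged by placing a marker under $X_0$. Termination
then becomes a special case of reaching a target, with time shifted by a
constant.

A {\bf probabilistic 1-counter automaton} (p1CA) with $r$ control states is
given by non-negative rational $r\times r$ matrices $A_{-1},A_0,A_1$ and
$A'_0,A'_1$, where $A_{-1}+A_0+A_1$ and $A'_0+A'_1$ are stochastic. From
configuration $(u,\ell)$ it moves to $(v,\ell+j)$ with probability $(A_j)_{uv}$
if $\ell\ge1$, and with probability $(A'_j)_{uv}$ if $\ell=0$. Every step takes
one unit of time.

We write $\mu*\nu$ for the convolution of two distributions on the integers, and
$\mu^{*k}$ for the $k$-th convolution power. A {\em half-line} is a set
$\{x\le y\}$ or $\{x>y\}$.

\begin{definition}
We write $\mu\approx_{\epsilon,\delta}\nu$ if, for every half-line $H$,
\[ \mu(H)\le e^{\epsilon}\nu(H)+\delta \quad\text{and}\quad
   \nu(H)\le e^{\epsilon}\mu(H)+\delta . \]
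\end{definition}

\begin{proposition}\label{prop:basic}
(i) Distributions at total variation distance at most $\delta$ satisfy
$\mu\approx_{0,\delta}\nu$.
(ii) The relation $\approx_{\epsilon,\delta}$ is preserved by convolving both
sides with the same distribution, and by taking mixtures with the same weights
on both sides.
(iii) If $\mu_{j-1}\approx_{\epsilon_j,\delta_j}\mu_j$ for $j=1,\dots,n$, and
$\epsilon=\sum_j\epsilon_j\le1$, then $\mu_0\approx_{\epsilon,\delta}\mu_n$ with
$\delta=3\sum_j\delta_j$.
\end{proposition}
\begin{proof}
Part (i) is clear. Part (ii) holds because translates of half-lines are
half-lines and the inequalities are linear. For (iii), chain the inequalities:
each $\delta_j$ is multiplied by at most $e^\epsilon<3$. \qed
\end{proof}

Let $\Phi$ be the standard normal distribution function, and $\bar\Phi=1-\Phi$.
We use two classical facts about a sum $S_k$ of $k$ independent copies of a
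variable that has variance $\sigma^2>0$ and takes values in an interval of
length $D$. By the Berry--Esseen theorem \cite{Pet75}, the distribution function
of $(S_k-\E S_k)/(\sigma\sqrt k)$ is uniformly within $O(D/(\sigma\sqrt k))$ of
$\Phi$. By Hoeffding's inequality \cite{Hoe63},
$\Pr(S_k-\E S_k\ge x)\le\exp(-2x^2/(kD^2))$ for $x\ge0$.

We also use the fact that the complex zeros of a polynomial with Gaussian
rational coefficients can be approximated to $N$ binary places in time
polynomial in $N$ and the size of its dense encoding \cite{Nef94}. The same is
true of $\pi$, of $\log w$ for Gaussian rational $w\ne0$, and of $e^w$ when
$\re w\le1$. Error parameters $\epsilon,\delta$ lie in $(0,1/2]$, and without
loss of generality they are powers of $2$.

\section{Convolution Powers and Monotone Circuits}

A distribution is {\em explicit} if it is given as a list of atoms with rational
probabilities.

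\begin{theorem}\label{thm:sparse}
Given an explicit distribution $\mu$ on $\{0,\dots,R\}$, and $\epsilon,\delta$,
we can compute an explicit distribution $\nu$, supported on atoms of $\mu$, such
that
\[ \mu^{*k}\approx_{\epsilon,\delta}\nu^{*k}\qquad\text{for every } k\ge0 . \]
The number of atoms of $\nu$ is bounded by a polynomial in $\log R$,
$1/\epsilon$ and $\log(1/\delta)$ alone. The running time is polynomial in these
quantities and the size of the encoding of $\mu$.
\end{theorem}

The proof is in the appendix. We write $\mu$ as a mixture of $O(\log R)$
distributions, each with standard deviation comparable to its range. In each we
keep the mean and variance exactly and the quantiles approximately. The
quantiles control small powers, and the two moments control large ones. The
mixture is obtained from a Bernoulli decomposition, a device from the theory of
concentration functions (see \cite{AGKW09}). A similar division into a sparse
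and a Gaussian regime underlies the covers for sums of indicators in
\cite{DP15}.

A {\em monotone circuit} $C$ has input gates $c\,z^d$, with $c$ a positive
rational and $d\ge0$ an integer, both in binary, and has binary $+$ and $\times$
gates. It computes a polynomial $\Psi(z)$, possibly of exponential degree. Let
$\mu_C$ be the distribution with generating function $\Psi(z)/\Psi(1)$.

\begin{theorem}\label{thm:circuit}
Given a monotone circuit $C$, and $\epsilon,\delta$, we can compute an explicit
distribution $\nu\approx_{\epsilon,\delta}\mu_C$ in time polynomial in $|C|$,
$1/\epsilon$ and $\log(1/\delta)$.
\end{theorem}

\begin{proof}
Number the gates $1,\dots,s$ in topological order, with the output last. Put
$\delta'=\delta/(6s+3)$. Consider the following recursive sampler. An input gate
$c\,z^d$ returns $d$. A $\times$ gate calls both its predecessors independently
and adds the results. A $+$ gate tosses a coin and calls one predecessor, with
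odds given by the values of the two predecessors at $z=1$. The output gate then
samples $\mu_C$. One sample involves at most $2^s$ calls. So all values returned
are at most $R=2^sd_{\max}$, where $d_{\max}$ is the largest input exponent.

The values at $z=1$ may be doubly exponentially small or large. We evaluate them
in floating point, where the exponents have polynomially many bits. There are no
subtractions, so a rounding error of a factor $(1+\eta)^{\pm1}$ per gate leaves
every value correct to within a factor $(1+\eta)^{\pm2^s}$. Hence in P-time we
can compute the bias of every coin to within $2^{-s}\delta'$. Using these biases
changes the output distribution by at most $\delta'$ in total variation.

We now compute explicit distributions $\nu_1,\dots,\nu_s$ in order. For gate
$g$, let $\mu_g$ be the point mass, convolution or mixture that the gate forms
from the distributions $\nu$ of its predecessors. We compute $\mu_g$ exactly.
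Apply Theorem~\ref{thm:sparse} to it, with parameters $\epsilon/s$ and
$\delta'$, to get $\nu'_g$. Then round the probabilities of $\nu'_g$ to dyadic
rationals, to get a distribution $\nu_g$ within total variation distance
$2^{-s}\delta'$. The number of atoms of $\nu_g$ and the lengths of its
probabilities are bounded by one polynomial, independent of $g$. So the whole
computation takes P-time. We output $\nu_s$.

Let $\pi_g$ be the output distribution of the sampler in which each gate
$j\le g$ simply returns an independent sample from $\nu_j$. Thus $\pi_s=\nu_s$.
The samplers for $\pi_{g-1}$ and $\pi_g$ differ only in that calls to $g$ return
samples from $\mu_g$ in one and from $\nu_g$ in the other. Condition on all
random choices made outside the calls to $g$. The pattern of calls does not
depend on the values returned. So this fixes the number $k\le2^s$ of calls to
$g$, and the output is a constant plus the sum of their $k$ independent results.
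For each such $k$,
\[ \mu_g^{*k}\;\approx_{\epsilon/s,\,\delta'}\;(\nu'_g)^{*k}
   \;\approx_{0,\,\delta'}\;\nu_g^{*k}. \]
By Proposition~\ref{prop:basic}(ii), $\pi_{g-1}$ and $\pi_g$ are joined by two
links with the same parameters. Altogether $\mu_C$ and $\nu_s$ are joined by
$2s+1$ links, and Proposition~\ref{prop:basic}(iii) completes the proof. \qed
\end{proof}

\section{General Recursive Markov Chains}

\begin{theorem}\label{thm:rmc}
Let $M$ be a pPDA with positive integer durations, and let $T\ge1$. Let $p$ be
either $\Pr(\tau\le T)$ or $\Pr(\tau>T)$. Given $\epsilon$ and $\delta$, we can
compute a rational $\tilde p$ with
\[ |\tilde p-p|\le\epsilon p+\delta \]
deterministically, in time polynomial in $|M|$, $\log T$, $1/\epsilon$ and
$\log(1/\delta)$.
\end{theorem}

We first turn a pPDA into a circuit. For this purpose we allow durations to be
zero and the stack to be emptied. Give a rule with probability $c$ and duration
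$d$ the {\em weight} $c\,z^d$, and give a run the product of the weights of its
rules. Let $x_{uXv}$ be the total weight of the runs from $uX$ that empty the
stack in state $v$. These series satisfy the usual MPS $x=P(x)$
\cite{EKM06,EY09}:
\[
x_{uXv}=\sum_{uX\to v}c\,z^d+\sum_{uX\to wY}c\,z^d\,x_{wYv}
 +\sum_{uX\to wYZ}c\,z^d\sum_{y}x_{wYy}\,x_{yZv}.
\]
The runs counted by $x_{uXv}$ correspond bijectively to the derivation trees of
this system with root $uXv$, with one node for each step. Write
$P(x)=P_0+P_1x+P_2(x,x)$, with $P_2$ bilinear, and let $B(x)$ be the Jacobian.

\begin{lemma}\label{lem:newton}
Given $K\ge1$, we can construct, in time polynomial in $|M|$ and $K$, a monotone
circuit that computes for each $uXv$ the total weight of some set of runs
counted by $x_{uXv}$. This set contains all such runs of at most $2^K$ steps.
(If the set is empty, the output is omitted.)
\end{lemma}

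\begin{proof}
Put $x^{(0)}=0$ and $b^{(0)}=P_0$. For $k=0,\dots,K$, let
\[
y^{(k)}=\sum_{j<2^K}B(x^{(k)})^j\,b^{(k)},\qquad
x^{(k+1)}=x^{(k)}+y^{(k)},\qquad b^{(k+1)}=P_2(y^{(k)},y^{(k)}).
\]
This is Newton's method with the series for $(I-B)^{-1}$ cut off. Since
$\sum_{j<2^K}B^j=\prod_{j<K}(I+B^{2^j})$, the vector $x^{(K+1)}$ has a monotone
circuit of polynomial size, from which we delete the gates that compute $0$.

We use the description of Newton iterates by Strahler numbers, due to Esparza,
Kiefer and Luttenberger \cite{EKL10}. A leaf has number $0$, and a unary node
has the number of its child. A binary node has the larger of its children's
numbers if they differ, and their common number plus one otherwise. Call a tree
{\em admissible} if every downward path of nodes with equal numbers has at most
$2^K$ nodes.

In a tree whose root has number $k$, the nodes with number $k$ form a path from
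the root. The last node of the path is a leaf if $k=0$, and otherwise has two
children with number $k-1$. Every other node of the path is either unary, or has
a child off the path with number less than $k$. This decomposition is unique. By
induction on $k$, the vector $b^{(k)}$ accounts for the last node with its
subtrees, and each factor $B(x^{(k)})$ for one other node with its subtree off
the path. So $y^{(k)}$ is the total weight of the admissible trees with number
$k$, each counted once.

A tree with number $k$ has at least $2^k$ leaves. Hence a tree with at most
$2^K$ nodes is admissible and has number at most $K$. It is therefore counted in
$x^{(K+1)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rmc}]
Let $\delta_1=\delta/8$ and $\gamma=\delta_1/T$. We modify $M$ so that it
terminates. Add a state $\halt$, in which the stack is popped by rules of
duration $0$. From a target state, move to $\halt$ with duration $0$. From any
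other state of $M$, {\em abort} with probability $\gamma$, by moving to $\halt$
with duration $T+1$, and otherwise follow $M$. The moves to $\halt$ leave the
stack unchanged. Let $Z$ be the total duration until the stack is empty.

We have $Z\le T$ exactly when $M$ reaches a target by time $T$ and there is no
abort before that. Such a run takes at most $T$ steps of $M$, because durations
are positive. Hence
\[ |\Pr(Z\le T)-\Pr(\tau\le T)|\le\gamma T=\delta_1 . \]

If $\halt$ is entered after $S$ steps, then the stack is empty after at most
$2S+1$ steps. Since $\E S\le1/\gamma$, the expected length of a run is at most
$3/\gamma$. Choose the least $K$ with $2^K\ge3/(\gamma\delta_1)$. By Markov's
inequality, the runs of at most $2^K$ steps have probability at least
$1-\delta_1$. Let $C$ be the circuit of Lemma~\ref{lem:newton} for the variable
$x_{u_0X_0\halt}$. Then $\mu_C$ is the distribution of $Z$ conditioned on an
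event of probability at least $1-\delta_1$. So it is within $\delta_1$ of the
distribution of $Z$ in total variation.

Compute $\nu\approx_{\epsilon/2,\delta_1}\mu_C$ by Theorem~\ref{thm:circuit}.
Output $\tilde p=\nu(H)$, where $H$ is $\{x\le T\}$ or $\{x>T\}$ as appropriate.
Since $|\mu_C(H)-p|\le2\delta_1$ and $e^{\epsilon/2}\le1+\epsilon$, the error is
at most $\epsilon p+5\delta_1$. \qed
\end{proof}

If all durations are zero we are back at unbounded reachability, which is
PosSLP-hard to approximate. But zero durations are harmless when we have an
exponential bound on the number of steps that matter.

\begin{corollary}\label{cor:zero}
Allow durations to be zero, and let $S$ be the number of steps before a target
is first visited. Given also an integer $L$, we can compute $\tilde p$ with
\[ (1-\epsilon)\Pr(\tau\le T,\ S\le L)-\delta\;\le\;\tilde p\;\le\;
   (1+\epsilon)\Pr(\tau\le T)+\delta \]
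in time polynomial in $|M|$, $\log T$, $\log L$, $1/\epsilon$ and
$\log(1/\delta)$. In particular, for finite Markov chains with non-negative
integer costs, the conclusion of Theorem~\ref{thm:rmc} holds for
$p=\Pr(\tau\le T)$.
\end{corollary}

\begin{proof}
Replace each duration $d$ by $(L+1)d+1$, and the horizon by $(L+1)T+L$. The new
event contains $\{\tau\le T,\ S\le L\}$ and is contained in $\{\tau\le T\}$, so
Theorem~\ref{thm:rmc} applies. In a finite chain with $n$ states and least
positive probability $c$, we have
$\Pr(L<S<\infty)\le(1-c^n)^{\lfloor L/n\rfloor}$. This is below $\delta/2$ for
some $L$ of polynomial bit length. \qed
\end{proof}

\noindent{\bf How good are our upper bounds?}
Neither error parameter in Theorem~\ref{thm:rmc} can be substantially improved.
The first part of the next theorem is the familiar knapsack reduction (compare
\cite{HK15}). Both parts are proved in the appendix.

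\begin{theorem}\label{thm:hard}
Consider pPDAs with one control state and unit durations. Let $p$ be the
probability of emptying the stack within $T$ steps, where $T$ is in binary.
\begin{enumerate}
\item Computing $p$ to within $2^{-N}$, with $N$ in unary, is \#P-hard.
\item Computing a floating-point number within a factor $2$ of $p$ is NP-hard.
\end{enumerate}
\end{theorem}

\section{Probabilistic 1-Counter Automata}

In contrast with Theorem~\ref{thm:hard}, for p1CAs we can afford exponentially
small additive error, and we can ask about an exact time.

\begin{theorem}\label{thm:qbd}
Let $M$ be a p1CA, let $u,v$ be control states, and let $k,m,t\ge0$ be integers
given in binary. Let $p$ be the probability that, $t$ steps after starting in
$(u,k)$, the automaton is in state $v$ with counter value at least $m$. We can
compute $p$ to within $2^{-N}$ deterministically, in time polynomial in $|M|$,
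$N$, and the bit lengths of $k$, $m$ and $t$.
\end{theorem}

Subtracting the answers for $m$ and $m+1$ gives the probability of a single
configuration.

The proof uses two lemmas, which are proved in the appendix. The second is a
worst-case bit-complexity version of the classical treatment of oscillatory
integrals by repeated integration by parts (see \cite{DHI18}). All polynomials
are given densely, with Gaussian rational coefficients.

\begin{lemma}\label{lem:subdiv}
Let $\zeta:[0,1]\to\mathbb C$ be either $\zeta(\theta)=2\theta-1$, or
$\zeta(\theta)=\varrho e^{2\pi\ii\theta}$ with $\varrho\in[1/2,1]$ rational.
Given a non-zero polynomial $\Xi$, and positive integers $K,J$ in unary, we can
compute in P-time non-overlapping dyadic intervals that cover $[0,1]$ except for
measure $2^{-J}$, with the following property. If one of them has midpoint
$\theta_0$ and length $\ell$, then every zero of $\Xi$ is at distance at least
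$K\ell$ from $\zeta(\theta_0)$.
\end{lemma}

\begin{lemma}\label{lem:osc}
Let $f,q,\varphi$ be polynomials, and let $N$ be given in unary. Suppose that
$|q|\ge2^{-N}$ and $\re\varphi\le1$ on $[-1,1]$. Then
\[ \int_{-1}^{1}\frac{f(s)}{q(s)}\,e^{\varphi(s)}\,ds \]
can be computed to within $2^{-N}$ in P-time.
\end{lemma}

We also need some bookkeeping for analytic functions. Let $n$ be the size of the
input, with $N$ in unary, and write $\poly$ for a fixed polynomial in $n$. Call
a function of $s$ {\em tame} if it is analytic and bounded by $2^{\poly}$ on the
disc $|s|\le2$, and its first $J$ Taylor coefficients can be computed to within
$2^{-J}$ in time polynomial in $n$ and $J$. By Cauchy's estimate, a tame
function can be approximated to within $2^{-J}$ on $[-1,1]$ by a polynomial, in
time polynomial in $n$ and $J$.

Sums, products and determinants of polynomially many tame functions are tame. So
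are the antiderivative of a tame function that vanishes at $0$, the reciprocal
of a tame function of modulus at least $2^{-\poly}$ on the disc, and the
exponential of a tame function of modulus at most $\poly$. Indeed, in each case
the first $J$ coefficients of the result depend only on the first $J$
coefficients of the operands, with Lipschitz constant exponential in a
polynomial of $n$ and $J$. They can be computed from dyadic approximations by
arithmetic on truncated series. We nest these operations only to constant depth.

\begin{proof}[of Theorem~\ref{thm:qbd}]
We may assume $t\ge1$. Let $S$ be the transition operator of $M$, acting on
bounded functions from counter values to $\mathbb C^r$:
\begin{align*}
(Sf)(\ell)&=A_{-1}f(\ell-1)+A_0f(\ell)+A_1f(\ell+1)\qquad(\ell\ge1),\\
(Sf)(0)&=A'_0f(0)+A'_1f(1).
\end{align*}
Let $\bar S$ be the operator that uses the first formula for all
$\ell\in\mathbb Z$. Both have norm at most $1$ in the supremum norm. Let $e_v$
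be the $v$-th unit vector, and put $h(\ell)=e_v$ for $\ell\ge m$ and $h(\ell)=0$
otherwise. Then $p=(S^th)(k)_u$. Define
\[ Q(z,\lambda)=\lambda I-z(A_{-1}+A_0\lambda+A_1\lambda^2),\qquad
   \chi(z,\lambda)=\det Q(z,\lambda). \]
Let $D(z)$ be the discriminant of $\chi$ as a polynomial of formal degree $2r$
in $\lambda$.

\smallskip\noindent{\em Step 1: removing degeneracies.}
We may assume that $A_{-1}$ and $A_1$ are invertible and that $D$ is not
identically zero. To see this, let $A^\circ_{-1}=A^\circ_1$ be diagonal with
entries $1/2,\dots,1/(r+1)$, and let $A^\circ_0=I-2A^\circ_1$. For these
matrices the zeros of $\chi(1/2,\cdot)$ are the solutions of
$\lambda+1/\lambda=j+3$ for $j=1,\dots,r$, and they are distinct. Now replace
each $A_j$ by $(1-\gamma)A_j+\gamma A_j^\circ$. The product
$\det A_{-1}\cdot\det A_1\cdot D(1/2)$ is a polynomial in $\gamma$ of degree at
most $4r^2$, and it is non-zero at $\gamma=1$. So it is non-zero at one of the
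values $\gamma=2^{-N-3}/(jt)$ with $1\le j\le4r^2+1$, which we find by trying
them all. The replacement changes $S$ by at most $2\gamma$ in norm. It therefore
changes $p$ by at most $2\gamma t\le2^{-N-2}$.

\smallskip\noindent{\em Step 2: the generating function.}
Put $\varrho=t/(t+1)$ and $F(z)=((I-zS)^{-1}h)(k)_u$. On $|z|=\varrho$ we have
$|F|\le t+1$, and
\begin{equation}\label{eq:invert}
p=\varrho^{-t}\int_0^1F(\varrho e^{2\pi\ii\theta})\,e^{-2\pi\ii t\theta}\,d\theta,
\qquad \varrho^{-t}\le e .
\end{equation}
We express $F$ through the zeros of $\chi$, as in the spectral expansion method
for queues \cite{MC95}. Fix $z$ with $|z|=\varrho$ and $D(z)\ne0$. If
$|\lambda|=1$, then $I-Q(z,\lambda)/\lambda$ has norm at most $\varrho$, so
\begin{equation}\label{eq:circle}
|\chi(z,\lambda)|\ge(1-\varrho)^r\qquad(|\lambda|=1).
\end{equation}
Thus $\chi(z,\cdot)$ has $2r$ simple zeros $\lambda_i$, none at $0$ and none on
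the unit circle. The residue of $Q^{-1}$ at $\lambda_i$ is
$C_i=\adj Q(z,\lambda_i)/\chi_\lambda(z,\lambda_i)$, where subscripts on $\chi$
denote partial derivatives. Define
\[ g(\ell)=\frac1{2\pi\ii}\oint_{|\lambda|=1}\lambda^\ell\,Q(z,\lambda)^{-1}\,d\lambda,
\qquad w(\ell)=\sum_{m'\ge m}g(\ell-m')\,e_v . \]
The function $g$ decays exponentially in both directions, so $w$ is bounded. The
operator $I-z\bar S$ sends $\ell\mapsto\lambda^\ell y$ to
$\ell\mapsto\lambda^{\ell-1}Qy$. Hence $(I-z\bar S)g$ equals $I$ at $\ell=0$ and
vanishes elsewhere, and $(I-z\bar S)w=h$.

To evaluate $w$, enlarge the circle slightly and sum the geometric series, which
replaces $\lambda^\ell$ by $\lambda^{\ell-m+1}/(\lambda-1)$. Taking residues
inside or outside the circle, and using $Q^{-1}=O(|\lambda|^{-2})$ at infinity,
we get
\begin{align}
g(\ell)&=\sum_{|\lambda_i|<1}\lambda_i^{\ell}\,C_i&&(\ell\ge0),\label{eq:g}\\
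w(\ell)&=Q(z,1)^{-1}e_v+\sum_{|\lambda_i|<1}
  \frac{\lambda_i^{\ell-m+1}}{\lambda_i-1}\,C_ie_v&&(\ell\ge m),\label{eq:w1}\\
w(\ell)&=-\sum_{|\lambda_i|>1}
  \frac{\lambda_i^{\ell-m+1}}{\lambda_i-1}\,C_ie_v&&(\ell<m).\label{eq:w2}
\end{align}

It remains to account for the boundary. For a vector- or matrix-valued function
$f$, write $\partial f=(I-zA'_0)f(0)-zA'_1f(1)$. Let $E=\partial g$, which is an
$r\times r$ matrix, and let $\Delta=\det E$. We claim that
\begin{equation}\label{eq:delta}
|\Delta|\ge\big((1-\varrho)/2\big)^r .
\end{equation}
Take any vector $c$, and put $f(\ell)=g(\ell)c$. On the non-negative integers,
$(I-zS)f$ equals $Ec$ at $0$ and vanishes elsewhere. So
$\|f(0)\|_\infty\le\|Ec\|_\infty/(1-\varrho)$. On all of $\mathbb Z$, we have
$f=z\bar Sf$ away from $0$, so $\|f(\ell)\|_\infty$ is largest at $\ell=0$.
Since $c=f(0)-z(\bar Sf)(0)$, this gives $\|c\|_\infty\le2\|f(0)\|_\infty$.
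Hence every eigenvalue of $E$ has modulus at least $(1-\varrho)/2$, which proves
(\ref{eq:delta}).

For every $c$, the bounded function $f=w+gc$ satisfies $(I-zS)f=h$ at all
$\ell\ge1$. It does so at $\ell=0$ as well if $c=E^{-1}(h(0)-\partial w)$.
Therefore
\begin{equation}\label{eq:F}
F(z)=\Big(w(k)+\frac{1}{\Delta}\,g(k)\,(\adj E)\,\big(h(0)-\partial w\big)\Big)_u .
\end{equation}
Put $\xi_i=\lambda_i$ if $|\lambda_i|<1$, and $\xi_i=1/\lambda_i$ otherwise.
Substituting (\ref{eq:g})--(\ref{eq:w2}) into (\ref{eq:F}) writes $F$ as a sum
of $O(r^2)$ terms of the form
\begin{equation}\label{eq:term}
\frac{\beta}{\Delta}\;\xi_i^{\,a}\,\xi_j^{\,b},\qquad 0\le a,b\le k+m+2 .
\end{equation}
Here $\beta$ is an entry of a product of boundedly many factors, each of which
is a constant, $z$, $\Delta$, $\adj E$, $Q(z,1)^{-1}$, some $C_l$, or some
$(\lambda_l-1)^{-1}$. The point is that large powers occur only where they are
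displayed in (\ref{eq:term}), and not in $\beta$ or $\Delta$.

\smallskip\noindent{\em Step 3: cutting the contour.}
The polynomial $\Xi(z)=z\,\chi(z,1)\,D(z)$ is non-zero, since $\chi(0,1)=1$, and
it can be computed in P-time. Apply Lemma~\ref{lem:subdiv} to $\Xi$ and the
circle $|z|=\varrho$, with $K=40$ and $J=N+5+\lceil\log_2(t+1)\rceil$. The part
of $[0,1]$ left uncovered contributes at most $2^{-N-3}$ to (\ref{eq:invert}).

Fix one of the intervals, with midpoint $\theta_0$ and length $\ell$. Since it
was computed in P-time, $\ell\ge2^{-\poly}$. Put $\theta=\theta_0+\ell s/2$ and
$z(s)=\varrho e^{2\pi\ii\theta}$. As $\Xi(0)=0$, we have $\ell\le1/40$. For
complex $|s|\le2$ it follows that $|z(s)-z(0)|\le e^{2\pi\ell}-1\le7\ell$. So
$z(s)$ stays at distance at least $33\ell$ from all zeros of $\Xi$, and
$|\Xi(z(s))|\ge2^{-\poly}$. Each factor of $\Xi$ is at most $2^{\poly}$ in
modulus, so each is also at least $2^{-\poly}$.

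The leading and constant coefficients of $\chi(z,\cdot)$ are $(-z)^r\det A_1$
and $(-z)^r\det A_{-1}$. So on the disc $|s|\le2$ the zeros $\lambda_i$ are
analytic functions of $s$, with moduli between $2^{-\poly}$ and $2^{\poly}$. The
product formulas for $D(z)$ and $\chi(z,1)$ show that $|\lambda_i-\lambda_j|$
for $i\ne j$, $|\chi_\lambda(z,\lambda_i)|$, and $|\lambda_i-1|$ are all at
least $2^{-\poly}$. For real $s$, (\ref{eq:circle}) shows in the same way that
each $\lambda_i$ is at distance at least $2^{-\poly}$ from the unit circle. So
$\lambda_i$ stays on one side of it throughout $[-1,1]$, and we can tell which
side by approximating $\lambda_i$ at $s=0$.

Each $\lambda_i$ is tame. Its value at $s=0$ can be approximated to any
precision by root finding, because the zeros are well separated. Implicit
differentiation gives $d^j\lambda/dz^j=H_j(z,\lambda)/\chi_\lambda^{2j-1}$,
where $H_1=-\chi_z$ and
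\[
H_{j+1}=\chi_\lambda\Big(\chi_\lambda\frac{\partial H_j}{\partial z}
 -\chi_z\frac{\partial H_j}{\partial\lambda}\Big)
 -(2j-1)H_j\,(\chi_\lambda\chi_{z\lambda}-\chi_z\chi_{\lambda\lambda}).
\]
The bivariate polynomial $H_j$ has degree $O(jr)$, and its coefficients have
length polynomial in $n$ and $j$. So we can approximate these derivatives at
$s=0$, and then compose with the series for $z(s)-z(0)$.

It follows that all the functions $\beta$ and $\Delta$ are tame, where for
non-real $s$ we define them by the same formulas in the $\lambda_i$. Any fixed
branch of $\log\xi_i$ is tame too, since its derivative is
$\mp z'(s)\chi_z/(\lambda_i\chi_\lambda)$.

\smallskip\noindent{\em Step 4: integrating.}
Up to the factor $\varrho^{-t}\ell/2$, the contribution of the term
(\ref{eq:term}) and our interval to (\ref{eq:invert}) is
\[
\int_{-1}^1\frac{\beta}{\Delta}\,e^{\psi}\,ds,\qquad
\psi=a\log\xi_i+b\log\xi_j-2\pi\ii t\,(\theta_0+\ell s/2).
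\]
The function $\psi$ is tame, because $a,b,t\le2^{\poly}$. On $[-1,1]$ we have
$\re\psi\le0$, $|\beta|\le2^{\poly}$, and $|\Delta|\ge2^{-\poly}$ by
(\ref{eq:delta}). So replacing $\beta,\Delta,\psi$ by polynomials that are
within $2^{-J'}$ of them changes the integral by at most $2^{\poly-J'}$. For a
large enough polynomial $J'$, Lemma~\ref{lem:osc} applies to these polynomials.
There are polynomially many intervals and terms, so we can evaluate all the
contributions in P-time with total error at most $2^{-N-1}$. Adding the errors
from Steps 1 and 3 leaves the total below $2^{-N}$. \qed
\end{proof}

\subsection{Application to time-bounded model checking for p1CAs}

\begin{corollary}\label{cor:apps}
Each of the following can be computed to within $2^{-N}$ in time polynomial in
$N$ and the size of the input, where all times and counter values are in binary.
\begin{enumerate}
\item The probability that a p1CA started in $(u,k)$ first reaches counter value
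$0$ within $t$ steps, and does so in state $v$.
\item The probability that some prefix of at most $t$ steps of the run from
$(u,k)$ is accepted by a given deterministic finite automaton, which reads the
control states and whether the counter is zero.
\item The expected counter value after $t$ steps from $(u,k)$.
\item The probabilities in Theorem~\ref{thm:qbd} and in item 1 for a
continuous-time QBD with rational rates, at a rational time $t$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, set $A'_0=I$ and $A'_1=0$, and compute the probability of $(v,0)$ at
time $t$. For item 2, make the accepting states of the finite automaton
absorbing and take the product, which is a p1CA.

For item 3, let $b\in[-1,1]$ be the expected change of the counter in the next
step. It depends only on the control state and on whether the counter is zero.
Add an absorbing control state, entered at each step with probability
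$\gamma(1+b)/2$; otherwise the automaton moves as before. The probability $p$ of
being in that state at time $t$ is within $\gamma^2t^2$ of
$\gamma\sum_{j<t}(1+\E b_j)/2$, where $b_j$ is the value of $b$ at step $j$ of
the original automaton. So $k-t+2p/\gamma$ is within $2\gamma t^2$ of the
expected counter value. Take $\gamma=2^{-N-2}/t^2$.

For item 4, let $G$ be the generator, and let $\Lambda$ bound the total rate out
of each configuration. For an integer $L\ge\Lambda t$, the operator $I+tG/L$ is
the transition operator of a p1CA. By Taylor's formula it is within
$2(\Lambda t/L)^2$ of $e^{tG/L}$ in norm. Both are contractions, so
$(I+tG/L)^L$ is within $2(\Lambda t)^2/L$ of $e^{tG}$. A value of $L$ of
polynomial bit length therefore suffices. \qed
\end{proof}

\appendix

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:sparse}}

Call a distribution with standard deviation $\sigma$ {\em balanced} if its
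support lies in an interval of length $8\sigma$. Point masses are balanced. The
{\em quantile function} of $\mu$ is
$\kappa(x)=\min\{y:\mu((-\infty,y])\ge x\}$ for $0<x<1$. It maps the uniform
distribution to $\mu$.

\begin{lemma}\label{lem:decomp}
An explicit distribution $\mu$ on $\{0,\dots,R\}$, with $R\ge1$, can be written
in P-time as a mixture of at most $\log_2R+2$ explicit balanced distributions.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $(0,1/2)$. Choosing one of $\kappa(U)$ and
$\kappa(U+1/2)$ by a fair coin gives a sample from $\mu$. These two integers lie
on either side of the median $\kappa(1/2)$, possibly coinciding with it. Let $G$
be their difference. Conditioned on $G=0$, the sample is a point mass.
Conditioned on $2^j\le G<2^{j+1}$, it lies within $2^{j+1}$ of the median, and
so in an interval of length $2^{j+2}$. The coin alone contributes at least
$4^j/4$ to its variance, so its standard deviation is at least $2^{j-1}$. Each
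conditional distribution is therefore balanced. They are easily computed, since
$\kappa$ is an explicit step function. \qed
\end{proof}

The next lemma is Cram\'er's moderate deviation theorem (see \cite{Pet75}). We
include the standard proof because we need the constant to be absolute.

\begin{lemma}\label{lem:cramer}
Let $W$ be the standardized sum of $k$ independent samples from a balanced
distribution with positive variance. For all $y\le k^{1/6}$,
\[ \Pr(W>y)=\bar\Phi(y)\Big(1+O\big((1+\max\{y,0\})^3/\sqrt k\big)\Big), \]
with an absolute implied constant. The same holds for $\Pr(W\ge y)$.
\end{lemma}

\begin{proof}
For $y\le0$ this is the Berry--Esseen theorem, since $\bar\Phi(y)\ge1/2$. Let
$y>0$, and put $h=y/\sqrt k\le1$. Normalize one sample $X$ to have mean $0$ and
variance $1$, so that $|X|\le8$. Let $\Lambda(h)=\ln\E e^{hX}$. On $[0,1]$ the
derivative $\Lambda'''$ is bounded by an absolute constant, and
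$\Lambda''\ge e^{-16}$. In particular $\Lambda(h)=h^2/2+O(h^3)$.

Reweight each sample by $e^{hX-\Lambda(h)}$, and write $\E_h$ for the resulting
expectation. Under it, $W'=W-y$ has mean
$\sqrt k\,\Lambda'(h)-y=O(y^2/\sqrt k)$ and variance
$\Lambda''(h)=1+O(y/\sqrt k)$. By the Berry--Esseen theorem, its distribution
function is uniformly within $O((1+y)^2/\sqrt k)$ of $\Phi$. Now
\[ \Pr(W>y)=e^{k\Lambda(h)-y^2}\;\E_h\big[e^{-yW'}\mathbf 1_{W'>0}\big]. \]
The first factor is $e^{-y^2/2}(1+O(y^3/\sqrt k))$. The function of $W'$ in the
second factor has total variation $2$. So the second factor is within
$O((1+y)^2/\sqrt k)$ of
\[ \int_0^\infty e^{-yx}\,d\Phi(x)=e^{y^2/2}\,\bar\Phi(y)=\Omega(1/(1+y)). \]
Multiplying proves the claim. The argument for $W\ge y$ is identical. \qed
\end{proof}

\begin{lemma}\label{lem:balanced}
Theorem~\ref{thm:sparse} holds when $\mu$ is balanced.
\end{lemma}

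\begin{proof}
We may assume that $\mu$ is not a point mass. Let $y_0$ be an integer with
$32\ln(1/\delta)\le y_0^2=O(\log(1/\delta))$. For a large absolute constant $c$,
put
\[ k_0=\lceil c\,(1+y_0)^6/\epsilon^2\rceil,\qquad \eta=\epsilon/k_0,\qquad
   \delta_0=\delta/(3k_0). \]
Let $x_j=(1+\eta)^{-j}/2$. Cut $(0,1)$ at the points $x_j$ and $1-x_j$, for
$j=0,1,\dots$ up to the first $j$ with $x_j\le\delta_0$. This gives
$O(\eta^{-1}\log(1/\delta_0))$ blocks, and each block $[a,b]$ satisfies
\begin{equation}\label{eq:block}
b-a\le\eta\min\{a,1-b\}+\delta_0 .
\end{equation}
The quantile function maps Lebesgue measure on a block to a finite measure, and
these measures sum to $\mu$. Replace each by a non-negative measure on at most
three of its atoms, with the same mass, first moment and second moment. Such a
measure is a basic feasible solution of a linear system with three equations,
and can be found in P-time. Let $\nu$ be the sum of the new measures. It has the
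same mean and variance as $\mu$, and its support is contained in that of $\mu$.
So it is balanced too.

Let $H=\{x\le y\}$, and choose a block $[a,b]$ that contains $\mu(H)$. The atoms
of earlier blocks lie in $H$, and those of later blocks lie outside $H$. So
$\nu(H)\in[a,b]$ as well. By (\ref{eq:block}), applied to $H$ and to its
complement, $\mu\approx_{\eta,\delta_0}\nu$.

If $k\le k_0$, replace the $k$ factors of $\mu^{*k}$ by $\nu$ one at a time.
Proposition~\ref{prop:basic} gives $\mu^{*k}\approx_{\epsilon,\delta}\nu^{*k}$.

If $k>k_0$, the two powers have the same mean and variance. Consider an upper
half-line whose endpoint is $y$ standard deviations above that mean. If $y>y_0$,
Hoeffding's inequality bounds both its probabilities by $e^{-y^2/32}\le\delta$.
If $y\le y_0$, then $y\le k^{1/6}$, and by Lemma~\ref{lem:cramer} and the choice
of $k_0$ both probabilities are within a factor $e^{\epsilon/2}$ of
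$\bar\Phi(y)$. Lower half-lines are handled by reflection. \qed
\end{proof}

To prove Theorem~\ref{thm:sparse}, write $\mu=\sum_{j=1}^{l}p_j\mu_j$ as in
Lemma~\ref{lem:decomp}. Apply Lemma~\ref{lem:balanced} to each $\mu_j$, with
parameters $\epsilon/l$ and $\delta/(3l)$, to obtain $\nu_j$. Put
$\nu=\sum_jp_j\nu_j$. Then $\mu^{*k}$ is a mixture, with multinomial weights, of
the distributions $\mu_1^{*k_1}*\dots*\mu_l^{*k_l}$. Likewise $\nu^{*k}$ is the
mixture, with the same weights, of the distributions
$\nu_1^{*k_1}*\dots*\nu_l^{*k_l}$. Replace the $l$ factors one at a time, and
apply Proposition~\ref{prop:basic}. \qed

\subsection{Proof of Lemma~\ref{lem:subdiv}}

Start from $[0,1]$ and bisect recursively. For an interval with midpoint
$\theta_0$ and length $\ell$, compute the distance from $\zeta(\theta_0)$ to the
zeros of $\Xi$ to within $\ell$. Keep the interval if the computed distance is
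at least $(K+1)\ell$, and bisect it otherwise. A kept interval has the required
property. For a bisected interval, $\zeta(\theta_0)$ is within $(K+2)\ell$ of
some zero. At any one depth, a given zero is this close to only $O(K)$
midpoints. So $O(K\deg\Xi)$ intervals are bisected at each depth. Stop at depth
$J+\log_2(K(1+\deg\Xi))+O(1)$, and discard the intervals that remain. \qed

\subsection{Proof of Lemma~\ref{lem:osc}}

Let $n$ be the size of the input, which bounds the degrees. The integrand is at
most $2^{\poly}$ in modulus on $[-1,1]$. Apply Lemma~\ref{lem:subdiv} with
$\zeta(\theta)=2\theta-1$, $K=40n$ and $\Xi=q\varphi'$ (or $\Xi=q$, if $\varphi$
is constant). We can make the uncovered part contribute at most $2^{-N-1}$. It
remains to integrate over each of polynomially many intervals
$[s_0-\ell,s_0+\ell]$, where $s_0$ is at distance at least $40n\ell$ from the
zeros of $\Xi$.

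Substitute $s=s_0+\ell y$, and put $\alpha(y)=\ell f(s)/q(s)$,
$\psi(y)=\varphi(s)$ and $\omega=\psi'(0)$. For complex $|y|\le2$, each linear
factor of $q$ or $\varphi'$ differs from its value at $y=0$ by a relative amount
of at most $1/(20n)$. Since $(1+1/(20n))^n<1.1$, on this disc we have
\[ |q(s)-q(s_0)|\le|q(s_0)|/10,\qquad |\psi'(y)-\omega|\le|\omega|/10 . \]
In particular $\alpha$ is tame, and $|\alpha|\le2^L$ on the disc for a
computable $L\le\poly$. Let $J\le\poly$ be large enough that an error of
$6\cdot2^{L-J}$ on every interval adds up to at most $2^{-N-2}$.

Suppose first that $|\omega|\le3J$. Then $|\psi(y)-\psi(0)|\le7J$ on the disc.
Since $\re\psi(0)\le1$, the function
$\alpha e^{\psi}=e^{\psi(0)}\alpha\,e^{\psi-\psi(0)}$ is tame. We approximate it
by a polynomial and integrate that exactly.

Suppose instead that $|\omega|>3J$. Define $\alpha_0=\alpha$ and
$\alpha_{j+1}=-(\alpha_j/\psi')'$. Integrating by parts $J$ times gives
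\[
\int_{-1}^1\alpha e^{\psi}\,dy=
\Big[\sum_{j<J}\frac{\alpha_j}{\psi'}\,e^{\psi}\Big]_{-1}^{1}
+\int_{-1}^1\alpha_Je^{\psi}\,dy .
\]
Let $m_j$ be the maximum of $|\alpha_j|$ on $|y|\le2-j/J$. Cauchy's estimate
gives $m_{j+1}\le Jm_j/(0.9|\omega|)\le m_j/2$. So the last integral is at most
$2e\cdot2^{L-J}<6\cdot2^{L-J}$ in modulus, and we drop it. Each $\alpha_j$ is a
polynomial of polynomial size divided by $q^{j+1}(\psi')^{2j}$. Hence the
coefficients of $e^{\psi(\pm1)}$ in the boundary terms can be computed exactly
in P-time. The two exponentials can be computed to any polynomial number of
binary places, because $\re\psi(\pm1)\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $a_1,\dots,a_n$ and $b$ be positive integers in binary, and write
$a(I)=\sum_{i\in I}a_i$. Let $a^*=a_1+\dots+a_n$. We omit the single control
state from the rules.

For $a\ge1$, define a stack symbol $W_a$ as follows. The symbol $W_1$ is popped.
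For even $a$ the rule is $W_a\to W_{a-1}$, and for odd $a>1$ it is
$W_a\to W_{(a-1)/2}W_{(a-1)/2}$. Removing $W_a$ takes exactly $a$ steps and
involves $O(\log a)$ distinct symbols. Given a rational $c\in(0,1]$, define
symbols $V_a$ by the same rules, but let each rule have probability $c$. With
the remaining probability, $V_a$ is replaced by a symbol that rewrites to itself
forever. Thus $V_a$ is removed with probability $c^a$, and then in exactly $a$
steps.

Start with $X_1$. For $i\le n$, let $X_i\to W_{2a_i}X_{i+1}$ and
$X_i\to V_{a_i}X_{i+1}$ each have probability $1/2$. Let $X_{n+1}$ be popped. If
the first rule is chosen exactly for $i\in I$, then the stack is emptied with
probability $c^{a^*-a(I)}$, after $n+1+a^*+a(I)$ steps. So for $T=n+1+a^*+b$,
\[ p=2^{-n}\sum_{I:\;a(I)\le b}c^{\,a^*-a(I)} . \]

With $c=1$, the number $2^np$ counts the solutions of a knapsack inequality. It
is determined by an approximation of $p$ to within $2^{-n-2}$, which proves
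item 1.

With $c=2^{-n-3}$, put $p_0=2^{-n}c^{\,a^*-b}$. This is a power of $2$ whose
exponent has polynomially many bits. If some $I$ has $a(I)=b$, then $p\ge p_0$.
Otherwise $p\le2^nc\,p_0=p_0/8$. An approximation within a factor $2$ therefore
decides Subset Sum, which proves item 2. \qed

\end{document}
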